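# Minimax Rates for Locally Private Regression with Public Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a labelled public sample improves Hölder regression under local differential privacy (LDP). The result covers every smoothness $\alpha>0$, every dimension $d$ and all private and public sample sizes, and it needs no bound on the density of the features. The public distribution may differ from the private one in both its marginal and its regression function. For bounded privacy budgets, we give a one-round estimator, the *Locally Private Stratified Tree* (LPST), and a lower bound for all sequentially interactive protocols. They match up to constants when $\alpha\ne d$, and up to a squared logarithm when $\alpha=d$. The upper bound contains the convergence guarantee that Ma, Zhang, Cai and Yang gave for their private decision tree. On an explicit range of parameters, the minimax rate is a product of powers of the two sample sizes and is polynomially faster than the optimal rate from either sample alone. This happens for Lipschitz functions under covariate shift, and for smoother functions even when the two distributions coincide.

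## 1 Introduction

Under local differential privacy [7], each data holder randomizes a record before the curator sees it. In non-parametric regression this protection changes the exponent of the risk. With $n$ holders, privacy budget $\varepsilon$ and $N=n\varepsilon^2$, the rate for $\alpha$-Hölder functions on $[0,1]^d$, $\alpha\le1$, is $N^{-\alpha/(\alpha+d)}$. Berrett, Györfi and Walk [3] studied this problem for densities bounded from below, and Györfi and Kroll [9] studied it without that condition.

Ma, Zhang, Cai and Yang [15] proposed adding a public sample of size $n_q$. Their locally private decision tree (LPDT) takes its partition from the public data and its leaf values from the private data. Their main theorem [15, Theorem 3.4] states the high-probability excess risk bound

$$
\Big(\frac{\log n}{n\varepsilon^2}\Big)^{\frac{\alpha}{\alpha+d}\wedge\frac13}. \tag{1}
$$

It assumes $\alpha\le1$, a bounded density, comparable public and private cell probabilities, and $n_q\gtrsim n^{d/(2\alpha+2d)}$. The bound (1) does not decrease with $n_q$ and never beats the private-only rate. They leave open the case of smaller $n_q$, and the use of similarity between the two regression functions.

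Later work treats related problems. Ma and Yang [14] obtained minimax rates for classification with public data and equal marginals, and Lowy et al. [11] studied mean estimation and convex optimization. In both cases, one of the two samples alone attains the optimal order. Public features, as opposed to public records, are studied in [13]. Beimel et al. [2] exhibited tasks that a small trusted sample and local randomizers can solve only together. Without privacy, regression rates faster than both single-sample rates arise under covariate shift [16, 19, 20]. None of these results gives the minimax risk for the problem of [15].

We find that risk by using the two samples at different spatial scales. The public features divide the domain according to how finely the public labels determine the regression function. The private budget is spent only on the remaining scales.

Our contributions are as follows. (i) We characterize the minimax risk jointly in the two sample sizes, the privacy budget, the covariate shift and the bias of the public labels. (ii) We show when the two samples together are polynomially better than either alone. (iii) We obtain (1), with a better exponent where the cap $1/3$ is active, without any of its conditions on the density or the public data. (iv) For $\alpha\le1$, we attain the minimax rate up to logarithms without knowing the quality of the public data.

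## 2 Methodology

Section 2.1 fixes the setting. Section 2.2 gives a privacy mechanism that refines a pilot estimate on a region. Section 2.3 builds the pilot and the regions from public data, and Section 2.4 assembles LPST.

### 2.1 Preliminaries

**Notations.** Let $\mathcal X=[0,1]^d$, with labels rescaled to $[-1,1]$. The private sample $(X_i,Y_i)_{i\le n}$ is i.i.d. from $\mathrm P$. The public sample $D^{pub}=(X_i^{pub},Y_i^{pub})_{i\le n_q}$ is independent of it and i.i.d. from $\mathrm Q$. Either sample may be empty. The regression functions are $f^*$ and $f^*_{\mathrm Q}$, and the excess least squares risk is

$$\mathcal E(f)=\int(f-f^*)^2\,d\mathrm P_X .$$

We fix $\alpha>0$, a Hölder constant $c_L>0$ and $\varepsilon_0<\infty$, and take $0<\varepsilon\le\varepsilon_0$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $(\alpha,d,c_L,\varepsilon_0)$.

Let $\pi_j$ be the partition of $\mathcal X$ into dyadic cubes of side $h_j=2^{-j}$, and let $A_j(x)\in\pi_j$ contain $x$. We call $j$ the level. Let $\mathcal V$ be the space of polynomials of degree at most $\ell=\lceil\alpha\rceil-1$, and let $K=\dim\mathcal V$. For an $\alpha$-Hölder function $f^*$ (Assumption 3.2), Taylor's theorem gives a constant $C_0$ and polynomials $T_A\in\mathcal V$ with

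$$\sup_A|f^*-T_A|\le C_0h_j^\alpha,\qquad A\in\pi_j. \tag{2}$$

**Definition 2.1 (Local Differential Privacy).** Holder $i$ releases $Z_i$ from a kernel $\mathrm R_i(\cdot\mid X_i,Y_i;Z_1,\dots,Z_{i-1},D^{pub})$. The protocol is *$\varepsilon$-LDP* if changing $(X_i,Y_i)$, with the other arguments fixed, changes the probability of any event by a factor of at most $e^\varepsilon$. It is *one-round* if the kernels ignore earlier releases. An estimator is a function of the releases and $D^{pub}$.

### 2.2 Privacy mechanism for a region of the tree

The routine $\mathrm{Refine}(G,\tilde f,s,t)$ takes a region $G\subset\mathcal X$, a pilot $\tilde f:\mathcal X\to[-1,1]$ and levels $s\le t$. If $s=t$, it returns $\tilde f$. Otherwise it fits corrections at levels $s,\dots,t-1$. It combines perturbed least squares statistics, as in [17], with a hierarchical release, as in [4].

**Basis.** Let $A\in\pi_j$, $s\le j<t$, meet $G$, and let $K_A\le K$ be the dimension of $\mathcal V$ restricted to $A\cap G$. Choose $K_A$ nodes $z_{A,k}\in A\cap G$ whose evaluation determinant, in a fixed basis of this space, is at least half its supremum in absolute value. By Cramer's rule, the Lagrange functions $\phi_{A,k}$ of these nodes satisfy

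$$|\phi_{A,k}|\le2,\qquad T=\sum_kT(z_{A,k})\phi_{A,k}\quad\text{on }A\cap G,\ \text{ for all }T\in\mathcal V. \tag{3}$$

Extend them by zero outside $A\cap G$. Write $\lambda=(A,k)$ and $|\lambda|=j$. Write $\lambda'\preceq\lambda$ when the cube of $\lambda'$ contains that of $\lambda$. The candidate functions are

$$g_\gamma=g_0+\sum_\lambda\gamma_\lambda\phi_\lambda,\qquad g_0=\sum_{|\lambda|=s}\tilde f(z_\lambda)\phi_\lambda .$$

**Release.** Put

$$p_j=\frac{h_j^{(\alpha-d)/2}}{\sum_{i=s}^{t-1}h_i^{(\alpha-d)/2}},\qquad \omega_j=2^{-\alpha(j-s)/2},\qquad C_1=2K(1+2K)+\frac{4K^2}{1-2^{-\alpha/2}} .$$

For all $\lambda$ and all $\lambda'\preceq\lambda$, holder $i$ releases

$$(Y_i-g_0(X_i))\phi_\lambda(X_i)+\frac{4C_1}{\varepsilon p_{|\lambda|}}\xi_{i,\lambda},\qquad
\phi_\lambda(X_i)\phi_{\lambda'}(X_i)+\frac{4C_1}{\varepsilon p_{|\lambda|}\omega_{|\lambda'|}}\xi_{i,\lambda\lambda'}, \tag{4}$$

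where the $\xi$'s are independent standard Laplace variables. Let $\hat U_\lambda$ and $\hat V_{\lambda\lambda'}$ be the respective averages over $i$.

**Fit.** Let $\chi_{\lambda\lambda'}$ be $1$ if the two cubes coincide and $2$ otherwise. Define

$$\hat F(\gamma)=-2\sum_\lambda\gamma_\lambda\hat U_\lambda+\sum_\lambda\sum_{\lambda'\preceq\lambda}\chi_{\lambda\lambda'}\gamma_\lambda\gamma_{\lambda'}\hat V_{\lambda\lambda'} .$$

Set $\sigma_j=1/(p_j\sqrt N)$, $\rho_j=\sigma_jh_j^{-\alpha}$ and $B=2+(1+2^\alpha)C_0$. The routine returns $g_{\hat\gamma}$, where

$$\hat\gamma\in\operatorname*{arg\,min}_{\gamma\in\Gamma}\Big\{\hat F(\gamma)+\sum_\lambda\rho_{|\lambda|}\gamma_\lambda^2\Big\},\qquad\Gamma=\{\gamma:|\gamma_\lambda|\le B\omega_{|\lambda|}^2\text{ for all }\lambda\}. \tag{5}$$

### 2.3 Partition by public resolution

A set $S$ of at most $K$ public indices *represents* $x$ if there are weights $w_i\in[-2,2]$ such that

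$$T(x)=\sum_{i\in S}w_iT(X_i^{pub})\qquad\text{for all }T\in\mathcal V.$$

Let $k_j=\lceil h_j^{-2\alpha}\rceil$. The point $x$ is *resolved at level $j$* if it is represented by $k_j$ disjoint sets whose points all lie in $A_j(x)$. Let $\kappa(x)$ be the first level at which $x$ is not resolved, and let $H(x)=2^{-\kappa(x)}$. Both depend only on the public features.

If $\kappa(x)=0$, set $\tilde f(x)=0$. Otherwise choose, using the features only, $k=k_{\kappa(x)-1}$ such sets $S_1,\dots,S_k$ at level $\kappa(x)-1$, together with their weights, and set

$$\tilde f(x)=\operatorname{clip}_{[-1,1]}\Big(\frac1k\sum_{l=1}^k\sum_{i\in S_l}w_iY_i^{pub}\Big). \tag{6}$$

For $\alpha\le1$, this averages $k_j$ labels in the deepest cube $A_j(x)$ that holds at least $k_j$ public points. The idea of choosing between two samples through their local resolution appears in [16]. All choices above are specified by semialgebraic conditions, so they can be made measurably.

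### 2.4 Stratified tree with local differential privacy

The parameters $r\in(1,\infty]$, $\tau\ge2$ and $\Delta\ge0$ describe the quality of the public data (Assumption 3.3). With $\theta=1-1/r$, assign three costs to level $j$:

$$a_j=h_j^{2\alpha},\qquad b_j=\frac{h_j^{\alpha-d}}{\sqrt N},\qquad
c_j=\begin{cases}\tau h_j^{2\alpha}\,(n_qh_j^{2\alpha+d})^{-\theta}&\text{if }h_j^\alpha>\Delta,\\ \infty&\text{otherwise.}\end{cases} \tag{7}$$

These are the costs of ignoring the level, learning it privately, and learning it publicly. An empty sample has infinite cost. Define

$$\boxed{\ \Psi=\max_{j\ge0}\ \min\{a_j,b_j,c_j\}\ }\qquad\text{and}\qquad J=\min\{j:a_j\le\Psi\}. \tag{8}$$

Call $j<J$ a *public level* if $c_j\le\Psi$. The sequence $c_j$ is geometric on the initial segment where it is finite, so the public levels form an interval. Every other level $j<J$ has $b_j\le\Psi$.

> **Algorithm 1: Locally private stratified tree (LPST)**
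>
> **Input:** the two samples. **Parameters:** $\alpha,c_L,r,\tau,\Delta$.
>
> If there is no public level, output $\hat f=\mathrm{Refine}(\mathcal X,0,0,J)$.
>
> Otherwise let the public levels be $u,\dots,v$. Compute $\kappa$ and $\tilde f$, and output
>
> $$\hat f=\begin{cases}\mathrm{Refine}(G_1,\tilde f,0,u)&\text{on }G_1=\{\kappa\le u\},\\ \tilde f&\text{on }G_2=\{u<\kappa\le v\},\\ \mathrm{Refine}(G_3,\tilde f,v+1,J)&\text{on }G_3=\{\kappa>v\}.\end{cases}$$

## 3 Theoretical results

Section 3.1 gives the privacy guarantee. Section 3.2 gives the minimax rate and compares it with earlier results. Section 3.3 treats public data of unknown quality. All proofs are in the appendix.

### 3.1 Privacy guarantee for LPST

**Theorem 3.1.** *LPST is a one-round $\varepsilon$-LDP protocol, for every value of the public sample.*

### 3.2 Convergence rate of LPST

**Assumption 3.2.** The function $f^*:\mathcal X\to[-1,1]$ is $\ell$ times continuously differentiable. Each partial derivative $g$ of order $\ell$ satisfies $|g(x)-g(x')|\le c_L\|x-x'\|_2^{\alpha-\ell}$.

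**Assumption 3.3.** We have $\mathrm P_X\ll\mathrm Q_X$ and $\|d\mathrm P_X/d\mathrm Q_X\|_{L^r(\mathrm Q_X)}\le\tau$. Moreover, $|f^*_{\mathrm Q}-f^*|\le\Delta$ holds $\mathrm Q_X$-almost everywhere.

Neither marginal needs a Lebesgue density. Moment conditions on the likelihood ratio are common in transfer learning [5, 12]: $r=\infty$ means a bounded ratio, and $r=2$ means a bounded $\chi^2$-divergence. The case $\Delta=0$ is pure covariate shift, while $\Delta=2$ allows arbitrary public labels, as in [15].

Let $\mathcal P$ be the class of pairs $(\mathrm P,\mathrm Q)$ satisfying both assumptions. Put $\mathcal L(N)=1$ if $\alpha\ne d$, and $\mathcal L(N)=\log^2(2+N)$ if $\alpha=d$.

**Theorem 3.4.** *For all $n,n_q\ge0$, $0<\varepsilon\le\varepsilon_0$, $r\in(1,\infty]$, $\tau\ge2$ and $\Delta\ge0$, the LPST estimator satisfies*

$$\sup_{(\mathrm P,\mathrm Q)\in\mathcal P}\mathbb E\,\mathcal E(\hat f)\lesssim\mathcal L(N)\,\Psi .$$

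**Theorem 3.5.** *For the same parameters, every $\varepsilon$-LDP protocol and every estimator $f$ satisfy*

$$\sup_{(\mathrm P,\mathrm Q)\in\mathcal P}\mathbb E\,\mathcal E(f)\gtrsim\Psi .$$

*This remains true if both marginals are known and have densities at most $4^d$. For $(r,\tau,\Delta)=(\infty,2,0)$, it remains true under the restriction $\mathrm P=\mathrm Q$.*

Thus $\Psi$ is the minimax rate whenever $\alpha\neq d$, and one round attains it. To make it explicit, define the effective public sample size $m$ and an exponent $\beta$ by

$$m=n_q\tau^{-1/\theta},\qquad\beta=2\alpha-\theta(2\alpha+d).$$

For $N,m\ge1$ and $\Delta=0$, discarding one sample in (8) gives the single-sample rates

$$\Psi_{\mathrm P}=N^{-(\frac{\alpha}{\alpha+d}\wedge\frac12)},\qquad\Psi_{\mathrm Q}=m^{-(\frac{2\alpha}{2\alpha+d}\wedge\theta)} .$$

**Corollary 3.6.** *Let $N,m\ge1$, and let $\Psi_0$ be the value of $\Psi$ at $\Delta=0$.*

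*(i) If $(\alpha-d)\beta\ge0$, then $\Psi_0\asymp\Psi_{\mathrm P}\wedge\Psi_{\mathrm Q}$.*

*(ii) If $(\alpha-d)\beta<0$, then*

$$\Psi_0\asymp\Psi_{\mathrm P}\wedge\Psi_{\mathrm Q}\wedge\Phi,\qquad\Phi=N^{-\nu/2}m^{-\theta(1-\nu)},\qquad\nu=\frac{|\beta|}{|\beta|+|\alpha-d|}.$$

*If moreover $m=N^\mu$ with $\mu$ strictly between $\frac{2\alpha+d}{2\alpha+2d}$ and $\frac1{2\theta}$, then $\Phi$ is smaller than both $\Psi_{\mathrm P}$ and $\Psi_{\mathrm Q}$ by a positive power of $N$.*

*(iii) For $0\le\Delta\le1$,*

$$\Psi\asymp\Psi_0+\begin{cases}\Delta^2\wedge N^{-\alpha/(\alpha+d)}&\text{if }\alpha\le d,\\ \Delta^2\wedge N^{-1/2}\Delta^{1-d/\alpha}&\text{if }\alpha>d.\end{cases}$$

*For $\Delta\ge1$, $\Psi\asymp\Psi_{\mathrm P}$.*

Table 1: Minimax rates for $\Delta=0$ and fixed $\tau$. Every entry is sharp up to constants.

| $(d,\alpha)$ | Shift | $n_q$ | Private only | Public only | Both samples |
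|---|---|---|---|---|---|
| $(2,1)$ | $r=3/2$ | $N$ | $N^{-1/3}$ | $N^{-1/3}$ | $(Nn_q)^{-1/5}=N^{-2/5}$ |
| $(1,3/4)$ | $r=2$ | $N^{6/7}$ | $N^{-3/7}$ | $N^{-3/7}$ | $(Nn_q)^{-1/4}=N^{-13/28}$ |
| $(1,2)$ | $\mathrm P=\mathrm Q$ | $N^{5/8}$ | $N^{-1/2}$ | $N^{-1/2}$ | $N^{-1/4}n_q^{-1/2}=N^{-9/16}$ |

The gain in (ii) occurs when the two samples are weak at opposite ends of the tree. If $\alpha<d$ and $\beta>0$, fine levels are expensive for the private sample and coarse levels are expensive for the public one. If $\alpha>d$ and $\beta<0$, the roles are reversed. The non-private gains of [16, 19, 20] need different marginals, since identically distributed samples can simply be pooled. The last row of Table 1 shows that privacy alone can produce such a gain.

The next statement compares directly with (1).

**Corollary 3.7.** *Suppose only Assumption 3.2, and let $n\ge2$ and $N'=n\varepsilon^2/\log n$. Run LPST with all $c_j=\infty$, and with $N'$ in place of $N$ in $\sigma_j$ and $b_j$. With probability at least $1-n^{-2}$,*

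$$\mathcal E(\hat f)\lesssim\mathcal L(N')\Big(\frac{\log n}{n\varepsilon^2}\Big)^{\frac{\alpha}{\alpha+d}\wedge\frac12}.$$

This bound matches (1) when $2\alpha\le d$ and is polynomially smaller when $2\alpha>d$. For $\alpha\le1$, its exponent is the private-only exponent of [9]. The main advance over [9, 15] is the dependence on the public sample. Theorem 3.5 and Corollary 3.6(iii) show that public data with unrestricted labels cannot improve that exponent, however large $n_q$ is. When the labels are informative, (8) gives the improvement for every $n_q$.

### 3.3 Public data of unknown quality

LPST uses $(r,\tau,\Delta)$ to choose its levels. In the smoothness range of [15], a simpler estimator avoids this. It projects the pilot (6) onto a private confidence interval, and is defined in Appendix A.

**Theorem 3.8.** *Let $\alpha\le1$ and $n\ge1$. The projected tree $\check f$ is one-round $\varepsilon$-LDP and does not depend on $(r,\tau,\Delta)$. Under Assumption 3.2,*

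$$\mathbb E\,\mathcal E(\check f)\lesssim\Psi\log^3(3+N+n_q)$$

*for every triple $(r,\tau,\Delta)$ for which Assumption 3.3 holds. For arbitrary $\mathrm Q$, the bound holds with all $c_j=\infty$.*

## 4 Conclusion

The minimax risk of locally private regression with public data is the largest, over tree levels, of the cheapest way to handle a level. A one-round protocol attains it, up to $\mathcal L(N)$. When the private and public costs move in opposite directions along the tree, there is a range of sample sizes in which an optimal procedure must use both samples.

## 5 Limitations and broader impact

A factor $\log^2(2+N)$ separates our bounds at $\alpha=d$. We assume a bounded privacy budget and known smoothness. Adaptation to the quality of the public data is proved only for $\alpha\le1$, with a logarithmic loss. The quadratic program (5) need not be convex, and we make no computational or empirical claims. The public records receive no privacy protection.

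# Appendix

Appendix A defines the projected tree, Appendix B states the error bounds, and Appendix C contains the proofs.

## A Methodology of the projected tree

Let $\alpha\le1$ and put

$$\Lambda=\log(3+N+n_q),\qquad J_0=\Big\lceil\frac{\log_2(2+N)}{2\alpha+2d}\Big\rceil,\qquad\eta=\frac{C_2\Lambda^2}{\sqrt N},\qquad C_3=2+2c_Ld^{\alpha/2},$$

where $C_2\ge1$ is a sufficiently large constant. For each dyadic cube $A$ of level at most $J_0$, holder $i$ releases $\mathbf 1_A(X_i)$ and $Y_i\mathbf 1_A(X_i)$, each with independent Laplace noise of scale $4(J_0+1)/\varepsilon$. Denote the averages by $\hat p_A$ and $\hat y_A$.

Such a cube $A\in\pi_j$ is *trusted* if $\hat p_A\ge\eta h_j^{-\alpha}$. Its interval $I_A$ has centre $\hat y_A/\hat p_A$ and radius $C_3h_j^\alpha$. To obtain $\check f(x)$, project $\tilde f(x)$ onto the interval of the deepest trusted cube containing $x$, and clip to $[-1,1]$. If there is no such cube, set $\check f(x)=\tilde f(x)$.

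## B Error analysis

Write $\|g\|_G^2=\int_Gg^2\,d\mathrm P_X$, and let $\mathbf X$ denote the public features. We use the decomposition

$$\mathcal E(\hat f)=\underbrace{\|\hat f-f^*\|_{G_1}^2}_{\text{coarse private error}}+\underbrace{\|\tilde f-f^*\|_{G_2}^2}_{\text{public error}}+\underbrace{\|\hat f-f^*\|_{G_3}^2}_{\text{fine private error}}. \tag{9}$$

**Lemma B.1 (Pilot error).** *Suppose Assumption 3.2 and the bound on $|f^*_{\mathrm Q}-f^*|$ in Assumption 3.3. Almost surely, for every $x\in\mathcal X$,*

$$\mathbb E[(\tilde f(x)-f^*(x))^2\mid\mathbf X]\lesssim H(x)^{2\alpha}+\Delta^2 .$$

**Lemma B.2 (Public resolution).** *For every $\mathrm Q_X$,*

$$\mathbb E\int H^{2\alpha+d}\,d\mathrm Q_X\lesssim\frac1{n_q+1}. \tag{10}$$

*Under Assumption 3.3, for all levels $j$ and $u\le v$,*

$$h_j^{2\alpha}\,\mathbb E\,\mathrm P_X(\kappa\le j)\lesssim c_j,\qquad\mathbb E\int_{\{u\le\kappa\le v\}}H^{2\alpha}\,d\mathrm P_X\lesssim\max_{u\le i\le v}c_i. \tag{11}$$

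**Lemma B.3 (Refinement error).** *Suppose Assumption 3.2. Let $G$ be determined by $\mathbf X$. Let $\tilde f$ be determined by $D^{pub}$, with $\mathbb E[(\tilde f(x)-f^*(x))^2\mid\mathbf X]\lesssim h_s^{2\alpha}$ for all $x\in G$. Then $\hat g=\mathrm{Refine}(G,\tilde f,s,t)$ satisfies*

$$\mathbb E\|\hat g-f^*\|_G^2\lesssim h_t^{2\alpha}\,\mathbb E\,\mathrm P_X(G)+\Big(\sum_{j=s}^{t-1}\sqrt{b_j}\Big)^2 .$$

## C Proofs

We use Bernstein's inequality in the following form [18, Theorem 2.8.1]. An average of $n$ independent centred variables with sub-exponential norm at most $R$ exceeds $CR(\sqrt{x/n}+x/n)$ in absolute value with probability at most $2e^{-x}$.

We also record that

$$\Psi\gtrsim(3+N+n_q)^{-1},\qquad\text{and hence}\qquad J\lesssim\log(3+N+n_q). \tag{12}$$

Indeed, at the first level with $h_j^{2\alpha+d}\le(3+N+n_q)^{-1}$, both $b_j$ and $c_j$ are at least $a_j$.

### C.1 Proof of Theorem 3.1

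Fix the public sample. Multiply the two statistics in (4) by $p_{|\lambda|}$ and $p_{|\lambda|}\omega_{|\lambda'|}$ respectively. Every noise coordinate then has scale $4C_1/\varepsilon$. A point lies in one cube per level, and $|g_0|\le2K$. The noiseless vector therefore has $\ell_1$-norm at most

$$\sum_jp_j\Big(2K(1+2K)+4K^2\sum_{j'\ge s}\omega_{j'}\Big)=C_1 .$$

Its sensitivity is at most $2C_1$, so the Laplace mechanism [8] makes one call to Refine $\varepsilon/2$-LDP. There are at most two calls. They use independent noise, and neither depends on a private release. □

### C.2 Proof of Theorem 3.4

Every level used by a call to Refine has $b_j\le\Psi$. If $\alpha\ne d$, the sequence $\sqrt{b_j}$ is geometric with a fixed ratio different from one, so its sum is of the order of its largest term. If $\alpha=d$ and some level is used, then $a_{J-1}>\Psi\ge N^{-1/2}$, so $J\lesssim\log(2+N)$. In both cases each call satisfies

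$$\Big(\sum_{j=s}^{t-1}\sqrt{b_j}\Big)^2\lesssim\mathcal L(N)\Psi. \tag{13}$$

For $s=0$, the pilot condition of Lemma B.3 holds by boundedness. If there is no public level, that lemma, (13) and $a_J\le\Psi$ prove the theorem. Otherwise we bound the three terms of (9). Since $c_v<\infty$, we have $\Delta<h_v^\alpha$.

(i) On $G_1$, Lemma B.3, (11) and (13) give

$$\mathbb E\|\hat f-f^*\|_{G_1}^2\lesssim h_u^{2\alpha}\,\mathbb E\,\mathrm P_X(\kappa\le u)+\mathcal L(N)\Psi\lesssim c_u+\mathcal L(N)\Psi .$$

(ii) On $G_2$ we have $\Delta\le H^\alpha$. Lemma B.1 and (11) give

$$\mathbb E\|\tilde f-f^*\|_{G_2}^2\lesssim\max_{u\le j\le v}c_j .$$

(iii) On $G_3$ we have $H^{2\alpha}+\Delta^2\lesssim h_{v+1}^{2\alpha}$. Lemma B.1 verifies the pilot condition with $s=v+1$, so

$$\mathbb E\|\hat f-f^*\|_{G_3}^2\lesssim a_J+\mathcal L(N)\Psi .$$

Finally, $a_J\le\Psi$, and $c_j\le\Psi$ for $u\le j\le v$. □

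### C.3 Proof of Theorem 3.5

We use Assouad's method. Fix a level $j$ attaining the maximum in (8). Put $h=h_j$, $w=\Psi/(2h^{2\alpha})$ and $q_0=(n_qh^{2\alpha+d})^{-1}$. Then

$$w\le\tfrac12,\qquad w\le\tfrac12N^{-1/2}h^{-\alpha-d},\qquad\text{and}\qquad w\le\tfrac\tau2q_0^\theta\ \text{ if }c_j<\infty. \tag{14}$$

*Regression functions.* Let $\psi$ be smooth with $0\le\psi\le1$, supported in $[1/4,3/4]^d$ and equal to one on $[3/8,5/8]^d$. For $A\in\pi_j$, let $\psi_A$ and $S_A$ be the copies of $\psi$ and $[3/8,5/8]^d$ rescaled to $A$. Let $S=\bigcup_AS_A$, and let $S_0$ be the union of the rescaled copies of $[0,1/4)^d$. Both sets have volume $4^{-d}$. For $\varsigma\in\{\pm1\}^{\pi_j}$ define

$$f_\varsigma=\delta\sum_A\varsigma_A\psi_A,\qquad\delta=\delta_0h^\alpha,$$

where $\delta_0\le1/2$ is a small constant. The derivatives of $f_\varsigma$ of order $\ell$ are $O(\delta_0h^{\alpha-\ell})$ and have Lipschitz constant $O(\delta_0h^{\alpha-\ell-1})$. Hence Assumption 3.2 holds for small $\delta_0$.

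*Distributions.* Let $\mathrm P_X$ spread mass $w$ uniformly on $S$ and mass $1-w$ uniformly on $S_0$. Define $\mathrm Q_X$ in the same way with $q$ in place of $w$, where $q=w\wedge q_0$ if $c_j<\infty$ and $q=w$ otherwise. If $q=w$, the marginals agree. If $q=q_0<w$, the likelihood ratio is at most one on $S_0$, and (14) gives

$$\|d\mathrm P_X/d\mathrm Q_X\|_{L^r(\mathrm Q_X)}\le1+wq_0^{-\theta}\le1+\tau/2\le\tau .$$

Labels take values in $\{\pm1\}$, with $f^*=f_\varsigma$. Take $f^*_{\mathrm Q}=f_\varsigma$ if $h^\alpha>\Delta$, and $f^*_{\mathrm Q}=0$ otherwise. Assumption 3.3 holds in both cases. The marginals do not depend on $\varsigma$ and have densities at most $4^d$. If $(r,\tau,\Delta)=(\infty,2,0)$, then $q=w$ and $\mathrm P=\mathrm Q$.

*Information.* Let $\varsigma$ and $\varsigma'$ differ only at $A$. Two sign variables with means $\pm\delta$ have Kullback–Leibler divergence $\delta\log\frac{1+\delta}{1-\delta}\le4\delta^2$. The divergence between the two laws of the public sample is thus zero if $c_j=\infty$, and otherwise at most $4n_qqh^d\delta^2\le4\delta_0^2$.

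The two laws of a private record have total variation distance $wh^d\delta\le\delta_0/(2\sqrt N)$. By [7, Theorem 1], an $\varepsilon$-LDP kernel maps laws at total variation distance $z$ to laws with divergence at most $4(e^\varepsilon-1)^2z^2$. Record $i$ is independent of $D^{pub}$ and of earlier releases, so this bound applies conditionally on them. By the chain rule, the divergence between the laws of all observations is at most

$$4\delta_0^2+\delta_0^2(e^\varepsilon-1)^2/\varepsilon^2\le\delta_0^2(4+e^{2\varepsilon_0})\le\tfrac12$$

for small $\delta_0$. By Pinsker's inequality, their total variation distance is at most $1/2$.

*Risk.* For every real $y$, $(y-\delta)^2+(y+\delta)^2\ge2\delta^2$. Integrate this over $S_A$ and over the common part of the two observation laws, which has mass at least $1/2$. The expected losses on $S_A$ under $\varsigma$ and $\varsigma'$ then sum to at least $wh^d\delta^2$. Averaging over $\varsigma$ and summing over the $h^{-d}$ cubes gives average risk at least $w\delta^2/2=\delta_0^2\Psi/4$. □

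### C.4 Proofs of the corollaries

***Proof of Corollary 3.6.*** Extend the costs (7) to functions $a,b,c$ of $h\in(0,1]$. The ratio $\min\{a,b,c\}/h^{2\alpha}$ is non-increasing, so $\Psi\asymp\sup_h\min\{a,b,c\}$.

First let $\Delta=0$, so that $c(h)=m^{-\theta}h^\beta$. All three functions are monotone, and their superlevel sets are intervals. Three pairwise intersecting intervals share a point. Therefore

$$\sup\min\{a,b,c\}=\sup(a\wedge b)\wedge\sup(a\wedge c)\wedge\sup(b\wedge c)=\Psi_{\mathrm P}\wedge\Psi_{\mathrm Q}\wedge\sup(b\wedge c).$$

If $(\alpha-d)\beta\ge0$, then $b$ and $c$ are monotone in the same direction. Thus $\sup(b\wedge c)=\sup b\wedge\sup c\ge\Psi_{\mathrm P}\wedge\Psi_{\mathrm Q}$, which proves (i).

If $(\alpha-d)\beta<0$, then $b\wedge c\le b^\nu c^{1-\nu}=\Phi$, with equality where $b=c$. If they do not cross in $(0,1]$, one lies below the other throughout, and $\Phi\ge\sup(b\wedge c)\ge\Psi_{\mathrm P}\wedge\Psi_{\mathrm Q}$. Either way the formula in (ii) follows.

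Now let $m=N^\mu$ with $N>1$. The values of $\Phi$ at the two endpoints are

$$\Phi=N^{-\frac{\alpha}{\alpha+d}}=m^{-\frac{2\alpha}{2\alpha+d}}\ \text{ at }\mu=\tfrac{2\alpha+d}{2\alpha+2d},\qquad\Phi=N^{-\frac12}=m^{-\theta}\ \text{ at }\mu=\tfrac1{2\theta}.$$

Both $\log_N(\Psi_{\mathrm P}/\Phi)$ and $\log_N(\Psi_{\mathrm Q}/\Phi)$ are affine in $\mu$ and non-negative at the endpoints. Each is positive at one endpoint, because $\alpha\ne d$ and $\beta\ne0$. Both are therefore positive strictly between the endpoints.

For general $\Delta$, $\sup\min\{a,b,c\}$ is the maximum of its value at $\Delta=0$ and $\sup_{h^\alpha\le\Delta\wedge1}(a\wedge b)$. Evaluating the latter gives (iii). □

***Proof of Corollary 3.7.*** There is one call to Refine, with $G=\mathcal X$, $s=0$ and $t=J$. The case $J=0$ is immediate. Otherwise we use the notation of the proof of Lemma B.3 below, now with $\sigma_j=1/(p_j\sqrt{N'})$.

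By (12), applied with $n_q=0$, at most $n^C$ statistics are released per holder. Bernstein's inequality and a union bound show that, with probability at least $1-n^{-2}$, all errors satisfy $|e_\lambda|\lesssim\sigma_{|\lambda|}$ and $|e_{\lambda\lambda'}|\lesssim\sigma_{|\lambda|}/\omega_{|\lambda'|}$. On this event $\zeta_\lambda\lesssim\sigma_{|\lambda|}$. Since $s=0$, we also have $|\gamma^*_\lambda|\le Bh_{|\lambda|}^\alpha$. The deterministic inequality (16), together with (13), gives

$$\mathcal E(\hat f)\lesssim a_J+\sum_{j<J}h_j^{\alpha-d}\sigma_j\lesssim\mathcal L(N')\max_j(a_j\wedge b_j).$$

The maximum is at most $(N')^{-(\frac\alpha{\alpha+d}\wedge\frac12)}$. □

### C.5 Proof of Theorem 3.8

The noiseless release has $\ell_1$-norm at most $2(J_0+1)$, which proves privacy. There are $O(2+N)$ cubes, and each centred coordinate has sub-exponential norm $O(\Lambda/\varepsilon)$. For large $C_2$, Bernstein's inequality shows that all averages lie within $\eta$ of their means, outside an event of probability $e^{-\Lambda}$. By (12), that event contributes $O(\Psi)$ to the risk. We work on its complement.

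Let $A\in\pi_j$ be trusted and let $x\in A$. Then $\mathrm P_X(A)\le2\hat p_A$, and

$$|\hat y_A-f^*(x)\hat p_A|\le2\eta+c_Ld^{\alpha/2}h_j^\alpha\,\mathrm P_X(A)\le C_3h_j^\alpha\hat p_A .$$

So $f^*(x)\in I_A$, and $|\check f-f^*|\le|\tilde f-f^*|$ everywhere.

Let $\kappa'(x)$ be the first $j\le J_0$ with $\mathrm P_X(A_j(x))<2\eta h_j^{-\alpha}$, or $J_0+1$ if there is none. This function is deterministic. If $\kappa'(x)\ge1$, the cube containing $x$ at level $\kappa'(x)-1$ is trusted. Hence $|\check f-f^*|\lesssim2^{-\alpha\kappa'}$ everywhere. Moreover,

$$\mathrm P_X(\kappa'\le j)\le2\eta h_j^{-\alpha-d}\qquad\text{for all }j .$$

For $j\le J_0$, this follows by summing over the cubes of $\pi_j$ with mass below $2\eta h_j^{-\alpha}$. For $j>J_0$, the right side exceeds one.

Put $W=2^{-\kappa'}\wedge(H\vee\Delta^{1/\alpha})$. The two pointwise bounds and Lemma B.1 give

$$\mathbb E\,\mathcal E(\check f)\lesssim\Psi+\mathbb E\int W^{2\alpha}\,d\mathrm P_X\lesssim\Psi+\sum_{j\ge0}h_j^{2\alpha}\,\mathbb E\,\mathrm P_X(W\ge h_j).$$

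The event $W\ge h_j$ implies $\kappa'\le j$. When $c_j<\infty$, it also implies $\kappa\le j$. By (11), term $j$ is therefore $O(\min\{a_j,\Lambda^2b_j,c_j\})$. The terms with $j<J$ sum to $O(\Lambda^3\Psi)$ by (12). The others sum to $O(a_J)=O(\Psi)$.

For arbitrary $\mathrm Q$, take $\Delta=2$. Then every $c_j$ is infinite and (11) is not needed. □

### C.6 Proofs of results in Section B

***Proof of Lemma B.1.*** If $\kappa(x)=0$, the error is at most $1=H(x)$. Otherwise let $j=\kappa(x)-1$, so that $h_j=2H(x)$. Each representing set $S_l$ reproduces $T_{A_j(x)}$ at $x$. By (2),

$$\Big|\sum_{i\in S_l}w_if^*_{\mathrm Q}(X_i^{pub})-f^*(x)\Big|\le2K\Delta+(2K+1)C_0h_j^\alpha .$$

The sets are disjoint and the labels are independent given $\mathbf X$. So the conditional variance before clipping is at most $4K/k_j\le4Kh_j^{2\alpha}$. Clipping cannot increase the error. □

***Proof of Lemma B.2.*** The argument uses leave-one-out symmetry [10], barycentric spanners [1], and a packing argument familiar from the study of porous sets [6].

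Take arbitrary points $x_1,\dots,x_{n_q+1}$, counted by index. Let $\kappa_i$ be the value of $\kappa(x_i)$ computed from the other $n_q$ points. By exchangeability, (10) follows from the deterministic bound

$$\sum_i2^{-\kappa_i(2\alpha+d)}\lesssim1. \tag{15}$$

*Step 1: a cube $A\in\pi_j$ contains at most $Kk_j$ points with $\kappa_i=j$.* Consider the evaluation functionals on $\mathcal V$ of the points in $A$. Among them, choose a basis of their span with largest absolute determinant. By Cramer's rule, every other one is a combination of this basis with coefficients in $[-1,1]$. Remove the basis and repeat, $k_j$ times in all or until no point remains. At most $Kk_j$ points are removed. Each surviving point is represented by each of the $k_j$ removed sets, so it is resolved at level $j$ by the other points.

*Step 2: a cube with an unresolved point has a sparse subcube.* Choose $K$ points of $[0,1]^d$ maximizing the absolute evaluation determinant of $\mathcal V$. Their Lagrange polynomials are bounded by one on $[0,1]^d$. By continuity, there are $L=L(\alpha,d)$ and $K$ distinct cubes of $\pi_L$ such that any choice of one point from the closure of each has Lagrange polynomials bounded by two. Any such choice represents every point of $[0,1]^d$. By rescaling, the same holds inside every dyadic cube.

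Call a cube of level $j$ *light* if it contains at most $k_j$ of the $n_q+1$ points. Descendants of light cubes are light. Suppose $\kappa_i=j$ and let $A=A_j(x_i)$. If no subcube of $A$ at level $j+L$ were light, each would contain at least $k_j$ points other than $x_i$. We could then form $k_j$ disjoint sets representing $x_i$, a contradiction. So $A$ has a light subcube at level $j+L$.

*Step 3: packing.* Let $\mathcal B$ be the set of cubes $A_{\kappa_i}(x_i)$. If $\kappa_i=j\ge1$, then $x_i$ is resolved at level $j-1$. The parent of $A_j(x_i)$ therefore contains at least $k_{j-1}+1$ points, so no strict ancestor of $A_j(x_i)$ is light.

With Step 2, this shows that each $A\in\mathcal B$ contains a maximal light cube at most $L$ levels below it. Maximal light cubes are disjoint, and each serves at most $L+1$ members of $\mathcal B$. Hence $\sum_{A\in\mathcal B}\operatorname{vol}(A)\le(L+1)2^{Ld}$. By Step 1 and $k_j\le2h_j^{-2\alpha}$,

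$$\sum_i2^{-\kappa_i(2\alpha+d)}\le\sum_j\sum_{A\in\mathcal B\cap\pi_j}Kk_jh_j^{2\alpha+d}\le2K(L+1)2^{Ld}.$$

This proves (15).

*Step 4: change of measure.* We may assume $n_q\ge1$. For a random function $g\ge0$, the inequalities of Hölder and Jensen give

$$\mathbb E\int g\,d\mathrm P_X\le\tau\Big(\mathbb E\int g^{1/\theta}\,d\mathrm Q_X\Big)^\theta .$$

For $g=\mathbf 1\{\kappa\le j\}$ we have $g^{1/\theta}\le(H/h_j)^{2\alpha+d}$. For $g=H^{2\alpha}\mathbf 1\{u\le\kappa\le v\}$ we have

$$g^{1/\theta}\le H^{2\alpha+d}\max_{u\le i\le v}h_i^{2\alpha/\theta-2\alpha-d}.$$

Applying (10) gives both bounds in (11). The constants are uniform in $r$ because $\theta\le1$. □

***Proof of Lemma B.3.*** If $s=t$, integrate the pilot condition over $G$. Assume $s<t$.

*Step 1: approximation.* For $\lambda=(A,k)$, let $A^-$ be the parent of $A$ and set

$$\gamma^*_\lambda=\begin{cases}T_A(z_\lambda)-\tilde f(z_\lambda)&\text{if }|\lambda|=s,\\ T_A(z_\lambda)-T_{A^-}(z_\lambda)&\text{if }|\lambda|>s.\end{cases}$$

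By (2), coefficients of the first kind are at most $2+C_0$ in absolute value, and those of the second kind are at most $(1+2^\alpha)C_0h_{|\lambda|}^\alpha$. Since $h_j^\alpha\le\omega_j^2$, we have $\gamma^*\in\Gamma$.

The nodes lie in $G$ and depend only on $\mathbf X$. The pilot condition thus gives $\mathbb E[(\gamma^*_\lambda)^2\mid\mathbf X]\lesssim h_{|\lambda|}^{2\alpha}$ at level $s$, and the same bound holds at deeper levels by the above. By (3), the corrections telescope to $g_{\gamma^*}=T_A$ on $A\cap G$ for each $A\in\pi_{t-1}$. Hence $\|g_{\gamma^*}-f^*\|_G^2\lesssim h_t^{2\alpha}\mathrm P_X(G)$.

*Step 2: noise.* Condition on $D^{pub}$. Since dyadic cubes are nested or disjoint, the mean of $\hat F(\gamma)$ is

$$F(\gamma)=\|g_\gamma-f^*\|_G^2-\|g_0-f^*\|_G^2 .$$

Let $e_\lambda$ and $e_{\lambda\lambda'}$ be the deviations of $\hat U_\lambda$ and $\hat V_{\lambda\lambda'}$ from their means. The noiseless statistics are bounded and $\varepsilon\le\varepsilon_0$. So these deviations have conditional $L^2$-norms $O(\sigma_{|\lambda|})$ and $O(\sigma_{|\lambda|}/\omega_{|\lambda'|})$ respectively. For every $\gamma\in\Gamma$,

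$$|\hat F(\gamma)-F(\gamma)|\le\sum_\lambda|\gamma_\lambda|\zeta_\lambda,\qquad\zeta_\lambda=2|e_\lambda|+2B\sum_{\lambda'\preceq\lambda}\omega_{|\lambda'|}^2|e_{\lambda\lambda'}| .$$

Each level has at most $K$ indices $\lambda'\preceq\lambda$, and $\sum_j\omega_j\lesssim1$. Minkowski's inequality gives $\mathbb E[\zeta_\lambda^2\mid D^{pub}]\lesssim\sigma_{|\lambda|}^2$.

*Step 3: comparison.* Apply $|\gamma|\zeta\le\rho\gamma^2+\zeta^2/(4\rho)$ coordinatewise at $\hat\gamma$ and at $\gamma^*$, and use the minimality in (5). This gives, deterministically,

$$\|g_{\hat\gamma}-f^*\|_G^2\le\|g_{\gamma^*}-f^*\|_G^2+\sum_\lambda\Big(2\rho_{|\lambda|}(\gamma^*_\lambda)^2+\frac{\zeta_\lambda^2}{2\rho_{|\lambda|}}\Big). \tag{16}$$

Since $\rho_j=\sigma_jh_j^{-\alpha}$, each summand at level $j$ has expectation $O(\sigma_jh_j^\alpha)$ given $\mathbf X$. There are at most $Kh_j^{-d}$ such summands, and

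$$\sum_{j=s}^{t-1}\sigma_jh_j^{\alpha-d}=\sum_{j=s}^{t-1}\frac{b_j}{p_j}=\Big(\sum_{j=s}^{t-1}\sqrt{b_j}\Big)^2 .$$

Taking expectations in (16) completes the proof. □
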